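# An Õ(√k)-Competitive Algorithm For Online Convex Optimization With Switching Costs And Rank-k Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ copies of one-dimensional online convex optimization with switching costs that interact through $k$ linear aggregates. A real $k\times n$ matrix $A$ is fixed in advance. At time $t$ a function $f_t(x)=\sum_j\varphi_{t,j}(x_j)+g_t(Ax)$ arrives, whose terms are convex, nonnegative, lower semicontinuous and possibly infinite. The algorithm selects $x_t$ and pays $\|x_t-x_{t-1}\|_1+f_t(x_t)$. We show that for every $A$ there is a deterministic algorithm with competitive ratio $\sqrt k\cdot\mathrm{polylog}(nT)$ on sequences of $T$ requests. Hard constraints are met exactly, and the bound does not depend on the entries of $A$. In the worst case over $A$, the bound is optimal up to the polylogarithmic factor for every $k\le\min(n,T)$. The proof uses a minimax argument and does not give an efficient implementation. We also show that the dependence on $T$ cannot be dropped: three rows can force a ratio of $\Omega(n)$ on sequences of length $n^{O(n)}$.

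## 1 Introduction

We study an online problem in which $n$ scalar decisions are tied together by $k$ shared quantities. A real $k\times n$ matrix $A$, with $1\le k\le n$ and columns $a_1,\dots,a_n$, is fixed and known. The algorithm occupies a point of $\mathbb R^n$, initially $x_0=0$. The request at time $t$ is a function
$$f_t(x)=\sum_{j=1}^n\varphi_{t,j}(x_j)+g_t(Ax).\tag{1}$$
The functions $\varphi_{t,j}$ and $g_t$ are convex and lower semicontinuous, take values in $[0,\infty]$, and $f_t$ is finite somewhere. After seeing $f_t$, the algorithm selects $x_t$ and pays the *move cost* $\|x_t-x_{t-1}\|$ and the *hit cost* $f_t(x_t)$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $|\cdot|$ is the Euclidean norm.

Infinite values express hard constraints, such as $Ax=b_t$ or time-varying bounds on $x_j$. Unequal positive switching costs can be absorbed by rescaling the coordinates. We call this problem *coupled OCO*, and write $\mathrm{OPT}$ for the optimal offline cost.

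### 1.1 Motivation and Related Results

The one-dimensional problem models the choice of how many servers to keep powered in a homogeneous data center [15]. Bansal et al. [4] gave a 2-competitive algorithm for it, and 2 is optimal [1]. If $g_t=0$, running that algorithm on each coordinate is 2-competitive for every $n$. In applications the coordinates are usually coupled, but through few quantities. A data center may have many kinds of servers, while service quality depends on the total supply of a few resources. A grid operator may ramp many generators subject to a few balance and line constraints. The question is how much this coupling costs.

Coupled OCO is a special case of *convex function chasing*, which goes back to Friedman and Linial [13]. That problem is $O(n)$-competitive [2, 18], and Sellke's bound of $n+1$ holds in every norm [18]. Christianson [11] recently proved a lower bound of $\Omega(n)$ in every norm. In Euclidean space the ratio improves to $O(\sqrt{n\log T})$ on $T$ requests [2, 18]. In $\ell_1$ it is $\Omega(\sqrt n)$ already for $n$ requests [9].

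Logarithmic ratios are known for several structured classes. Bansal and Coester [3] obtain $O(\log n)$, with no dependence on $T$, for monotone separable convex costs on the simplex. This is the allocation problem on a weighted star, which has one coupling constraint and contains fractional weighted paging. Buchbinder, Chen and Naor [10] treat linear costs with covering constraints. Bhattacharya et al. [6] treat packing and covering constraints together, but violate the packing constraints by a factor $1+\varepsilon$. For general requests of the form (1) with $k\ge2$, we know of no published bound better than $O(n)$.

### 1.2 Our Results

**An $\tilde O(\sqrt k)$-Competitive Algorithm.** Our main result is that, up to logarithms, the rank of the coupling replaces the dimension.

**Theorem 1.1.** *There is an absolute constant $c$ such that, for every real $k\times n$ matrix $A$, some deterministic online algorithm for coupled OCO pays $O(\sqrt k\,\log^c(2nT))\cdot\mathrm{OPT}$ on every sequence of $T$ requests. The algorithm need not know $T$.*

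Section 2 reduces the theorem to a Bayesian problem, in which the algorithm knows the conditional distribution of the optimal position. This reduction is nonconstructive, and we make no claim about running time.

Section 3 gives the Bayesian algorithm $\mathcal B$. It maintains a *guide*, which is a reweighted conditional mean of the optimal position. The guide has small hit cost, but following it exactly may be too expensive. So $\mathcal B$ replaces most of each move of the guide by a shorter move with the same effect on $Ax$. The replacement is spread over coordinates whose optimal values are still uncertain. It costs $\tilde O(\sqrt k)$ times the Euclidean length of the guide's move in a suitable linear sketch.

The potential function measures the information carried by a noisy observation of the optimal position. The observation has two parts: a cell of a randomly shifted grid, and the sketch with Gaussian noise added. The grid part is what makes it cheap to change the sketch when coordinates gain or lose their slack.

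Several ingredients come from elsewhere. Combining minimax with an information potential follows work on bandits [8, 17]. The sets containing the guide are variants of zonoid-trimmed regions [14]. The sketch uses a robust scatter matrix [16], closely related to leverage-reducing reweighting [12], and is rebuilt by the logarithmic method [5]. The dyadic treatment of time is the classical Rademacher–Menshov device.

**Lower Bounds.** In Section 4 we recall the Hadamard construction of [9], which shows that the factor $\sqrt k$ is needed. It also shows that the matrix must be fixed and that the local terms must be one-dimensional. We then prove that the horizon must appear in Theorem 1.1.

**Theorem 1.2.** *For every $d\ge1$ there is a $3\times6d$ matrix for which every online algorithm, even a randomized one, has competitive ratio at least $d/36$ on sequences of length $(d+1)^{O(d)}$.*

Together with [18], this shows that the worst-case ratio over unbounded horizons is $\Theta(n)$ for every $k\ge3$.

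## 2 Reduction From Worst Case to Bayesian

A *Bayesian instance* consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ with $\mathcal F_0$ trivial, and random vectors $Y_0=0,Y_1,\dots,Y_T\in\mathbb R^n$ that always satisfy $\sum_t\|Y_t-Y_{t-1}\|\le1$. The $Y_t$ need not be adapted. Write $P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_t$. Define
$$\sigma_j(t)=\min_m\mathbb E_t|Y_{t,j}-m|,\qquad Z_t(\lambda)=\{\mathbb E_t[\omega Y_t]:\ \mathbb E_t\omega=1,\ |\omega-1|\le\lambda\},$$
where $\omega$ ranges over real random variables. The set $Z_t(\lambda)$ is compact and convex.

**Fact 2.1.** *For a real random variable $X$, the maximum of $\mathbb E[\omega X]$ subject to $\mathbb E\omega=1$ and $|\omega-1|\le\lambda$ is $\mathbb EX+\lambda\min_m\mathbb E|X-m|$.*

**Proof.** For every $m$ we have $\mathbb E[\omega X]-\mathbb EX=\mathbb E[(\omega-1)(X-m)]\le\lambda\mathbb E|X-m|$. For equality, take a median $m$ and $\omega=1+\lambda\,\mathrm{sign}(X-m)$, with the sign at zero chosen in $[-1,1]$ so that $\mathbb E\omega=1$. ◀

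Call $x$ *central* at time $t$ if $|x_j-\mathbb E_tY_{t,j}|\le\sigma_j(t)$ for all $j$, and $Ax\in AZ_t(1)$. By Fact 2.1, each $x_j$ is then an average of $Y_{t,j}$ with weights in $[0,2]$. Likewise $Ax$ is such an average of $AY_t$. So $x\in[-1,1]^n$, and Jensen's inequality applied to each term of (1) gives
$$f(x)\le2\,\mathbb E_tf(Y_t)\quad\text{for every request }f.\tag{2}$$

**Theorem 2.2.** *Suppose that every Bayesian instance of length $T$ has adapted central points $x_t$ with $x_0=0$ and $\mathbb E\sum_t\|x_t-x_{t-1}\|\le K$. Then some deterministic algorithm pays at most $K+2$ on every sequence of at most $T$ requests with $\mathrm{OPT}\le1$.*

**Proof.** Pad short sequences with zero functions. A *strategy* is a map from request prefixes to $[-1,1]^n$. Strategies form a compact convex set in the product topology. The cost on any one sequence is a lower semicontinuous function of the strategy. It is also convex, as in the derandomization of [4].

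Let $F$ be a finite set of sequences with $\mathrm{OPT}\le1$, and fix a distribution of full support on $F$. Let $\mathcal F_t$ be generated by the first $t$ requests. Let $Y$ be an optimal path, which exists by lower semicontinuity. The hypothesis and (2) give a strategy of expected cost at most $K+2$.

The vectors in $\mathbb R^F$ that dominate the cost vector of some strategy form a closed, convex, upward closed set. Suppose this set misses $(K+2,\dots,K+2)$. Strict separation then gives a distribution on $F$ under which all strategies cost at least some $K'>K+2$. Costs are nonnegative, so mixing in a little of the uniform distribution contradicts the previous paragraph.

Hence some strategy pays at most $K+2$ on all of $F$. By compactness, one strategy works for all sequences with $\mathrm{OPT}\le1$. ◀

## 3 The Algorithm $\mathcal B$ and its Analysis

Let $\Lambda=\lceil\log_2(nT)\rceil+\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute integer constant. Put $\eta=2^{-\Lambda}$ and $\mathcal R=\{2^{-1},\dots,2^{-\Lambda}\}$, and note that $nT\eta\le1$. The notation $\tilde O(\cdot)$ hides a factor $\Lambda^{O(1)}$.

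**Theorem 3.1.** *The hypothesis of Theorem 2.2 holds with $K=\tilde O(\sqrt k)$.*

To avoid singular matrices, we fix $\delta>0$ and tolerate an error of $\tilde O(\sqrt\delta)$ in $Ax_t$. No other bound depends on $\delta$, and none depends on $A$. Section 3.5 removes this error, along with the need to know $T$ and $\mathrm{OPT}$.

### 3.1 Spreads and Levels

For each coordinate $j$ we maintain a center $c_j\in[-1,1]$ and a *spread* $s_j\in[\eta,1]$, initially $0$ and $\eta$. At time $t$, let $c^*$ be a median of $Y_{t,j}$ under $P_t$, and let $s^*=\max(\sigma_j(t),\eta)$. We keep $(c_j,s_j)$ if $s_j/2\le s^*\le2s_j$ and $|c_j-c^*|\le8s_j$. Otherwise we *reset* the pair to $(c^*,s^*)$, at a *charge* of $s_j+s^*+|c_j-c^*|$. Let $V(\tau,t)$ be the total charge during $(\tau,t]$.

Call $j$ *active* if $s_j>2\eta$. After each step,
$$\mathbb E_t|Y_{t,j}-c_j|\le10s_j,\qquad\sum_js_j\le4,\qquad s_j\le2\sigma_j(t)\ \text{ for active }j.\tag{3}$$

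**Lemma 3.2.** $\mathbb EV(0,T)=O(\Lambda)$.

**Proof.** Give coordinate $j$ the nonnegative potential $\ln(e/s_j)\,\mathbb E_t|Y_{t,j}-c_j|+s_j$, which starts at $\eta$. Before any reset at time $t$, its expectation grows by at most $(\Lambda+1)\mathbb E|Y_{t,j}-Y_{t-1,j}|$.

In a reset, replacing $c_j$ by $c^*$ lowers the potential by at least $(|c_j-c^*|-2s^*)_+$. Then replacing $s_j$ by $s^*$ lowers it by
$$\sigma_j(t)\ln\frac{s^*}{s_j}+s_j-s^*\ \ge\ s^*\ln\frac{s^*}{s_j}+s_j-s^*\ \ge\ \big(\sqrt{s_j}-\sqrt{s^*}\big)^2.$$
The first inequality holds because $\sigma_j(t)<s^*$ implies $s^*=\eta\le s_j$. Whichever condition caused the reset, the two decreases add up to a constant fraction of the charge. ◀

Next we define the metric used for sketching. Given $r>0$ and weights $w\in\mathbb R^n_{\ge0}$, iterate
$$N\ \mapsto\ \delta I+\sum_j\frac{w_j\,a_ja_j^{\top}}{\max(1,\ r\,a_j^{\top}N^{-1}a_j)}$$
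starting from $\delta I$. The map is continuous, bounded and monotone in the semidefinite order, so the iterates increase to a fixed point $N$. Put
$$b_j=\sqrt r\,N^{-1/2}a_j,\qquad\ell_j=\min(1,|b_j|^2),\qquad u_j=1/\max(1,|b_j|).$$
We call these data the *frame* of $(r,w)$, and write $w(J)=\sum_{j\in J}w_j$.

**Fact 3.3.** *Every frame satisfies*
$$\delta rN^{-1}+\sum_jw_ju_j^2\,b_jb_j^{\top}=rI,\qquad\sum_jw_j\ell_j\le kr.\tag{4}$$
*If the weights in a set $J$ are changed to zero, the new frame has $N'\preceq N$, $\ell'\ge\ell$, and $\sum_{j\notin J}w_j(\ell'_j-\ell_j)\le w(J)$.*

**Proof.** The identity restates the fixed point equation. Its trace gives $\sum_jw_j\ell_j=r(k-\delta\operatorname{tr}N^{-1})$. Every iterate is monotone in $w$, so $N'\preceq N$ and $\ell'\ge\ell$. The trace formula then gives $\sum_{j\notin J}w_j\ell'_j\le\sum_jw_j\ell_j$, and the last claim follows from $\ell_j\le1$. ◀

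We keep one *level* for each $r\in\mathcal R$. Level $r$ holds fractions $\alpha^r_j\in[0,1]$, initially zero, and uses the frame with weights $w^r_j=\alpha^r_js_j$. It *serves* the fraction $\mu^r_j=\alpha^r_j(1-\ell^r_j)$ of coordinate $j$. All levels count as rebuilt at time $0$. At each later time we do the following.

1. For every coordinate $j$ that was just reset, set $\alpha^r_j=0$ on all levels.
2. Find the largest $r^*$, if any, such that the total charge since level $r^*$ was last rebuilt exceeds $kr^*/\Lambda$. *Rebuild* the levels $r\le r^*$ in decreasing order, setting $\alpha^r_j=1-\sum_{r'>r}\mu^{r'}_j$ for active $j$ and $\alpha^r_j=0$ otherwise.

By Fact 3.3, served fractions only decrease between rebuilds. So $\sum_r\mu^r_j\le1$ at all times. Let $B(\tau,t)$ be the sum of $kr$ over all rebuilds of all levels $r$ during $(\tau,t]$.

**Lemma 3.4.** *After each step, every level $r$ satisfies*
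$$\sum_{j\ \mathrm{active}}s_j\Big(1-\sum_{r'\ge r}\mu^{r'}_j\Big)\le3kr\qquad\text{and}\qquad\sum_jw^r_j\le8kr.$$
*Moreover, $B(0,T)\le2\Lambda^2V(0,T)$.*

**Proof.** Just after level $r$ is rebuilt, the first sum equals $\sum_jw^r_j\ell^r_j\le kr$. Until its next rebuild, no higher level is rebuilt either. In a step of charge $v$, the reset coordinates add at most $v$ to the sum. By Fact 3.3, the other coordinates add at most $v$ per level. The total increase is thus at most $(\Lambda+1)kr/\Lambda\le2kr$.

The weights of a level only decrease between rebuilds. At a rebuild, their sum is at most $6kr$ by the first bound for level $2r$, or at most $4$ if $r=1/2$.

Finally, the rebuilds triggered by $r^*$ contribute at most $2kr^*$ to $B$. This is at most $2\Lambda$ times the charge that triggered them, and each charge is counted at most once per level. ◀

The *sketch* $S_t$ is the matrix with one block of $k$ rows per level, in which column $j$ of block $r$ is $\mu^r_jb^r_j$. Since $\mu^r_j>0$ implies $|b^r_j|<1$, every column of $S_t$ has Euclidean norm at most $1$.

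### 3.2 The Algorithm

The *parent* of a time $t\ge1$ is obtained by clearing the lowest nonzero binary digit of $t$. This defines a tree of depth at most $\Lambda$ rooted at $0$. Every subtree is an interval of times, so each edge separates $t-1$ from $t$ for at most two values of $t$. Hence any sequence of points satisfies
$$\sum_t\|x_t-x_{t-1}\|\le2\sum_t\|x_t-x_{\mathrm{parent}(t)}\|.\tag{5}$$

The next lemma provides the guide. We prove it in Sections 3.3 and 3.4.

**Lemma 3.5.** *There are adapted points $y_t\in Z_t(1/2)$ and adapted numbers $\Delta_t$, with $\sum_t\mathbb E\Delta_t=\tilde O(1)$, that have the following property. Let $\tau$ be the parent of $t$, and take $s$, $\mu$ and $S$ at time $\tau$. Then $y_t-y_\tau=e+e'$, where $e$ and $e'$ are known at time $t$ and*

- *(a) $\|e'\|\le\Delta_t$ and $V(\tau,t)+n\eta\le\Delta_t$;*
- *(b) $|e_j|\le s_j/\Lambda^3$, and $e_j=0$ unless $j$ is active at time $\tau$ and not reset during $(\tau,t]$;*
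- *(c) $|Se|\le\Delta_t$;*
- *(d) $\sum_j\mu^r_j|e_j|\le\sqrt k\,(\Delta_t+O(\Lambda r))$ for every $r\in\mathcal R$.*

A frame lets us replace a vector by a short one with almost the same image under $A$, while avoiding a small set of coordinates.

**Fact 3.6.** *Consider the frame of level $r$ at some time, and a set $J$ with $w(J)\le r/2$. For $\zeta\in\mathbb R^n$ let $z=\sum_j\zeta_jb_j$. There is a vector $d=\mathrm{route}(\zeta,J)$ that vanishes on $J$ and satisfies*
$$|d_j|\le2w_ju_j|z|/r,\qquad\|d\|\le4\sqrt k\,|z|,\qquad|Ad-A\zeta|\le2\sqrt{\delta/r}\,|z|.$$

**Proof.** Since $u_j|b_j|\le1$, the matrix $M=rI-\sum_{j\in J}w_ju_j^2b_jb_j^{\top}$ satisfies $M\succeq(r/2)I$. Put $v=M^{-1}z$, and $d_j=w_ju_j^2\langle b_j,v\rangle$ for $j\notin J$. The first bound follows from $|v|\le2|z|/r$. Cauchy–Schwarz, (4) and Lemma 3.4 give $\|d\|^2\le8kr\cdot v^{\top}Mv\le16k|z|^2$.

By (4), $\sum_jd_jb_j=z-\delta rN^{-1}v$. Therefore $Ad-A\zeta=-\delta\sqrt r\,N^{-1/2}v$, and $N\succeq\delta I$ gives the last bound. ◀

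The algorithm stores a list of *corrections* for each time, and the list for time $0$ is empty. A correction is a vector $\xi$ together with a frozen copy of the frame of some level $r$. All routing for that correction uses this copy.

> At time $t$, let $\tau$ be the parent of $t$, and take $y_t$, $\Delta_t$, $e$ from Lemma 3.5. Call level $r$ *safe* if $r\ge\Lambda^3\Delta_t$. Start from a copy of the list for time $\tau$.
>
> (i) Discard every correction whose level is not safe.
>
> (ii) Repair each remaining correction $\xi$. Let $J$ be the set of coordinates reset since the time of its frame, and let $\zeta$ be the restriction of $\xi$ to $J$. Replace $\xi$ by $\xi-\zeta+\mathrm{route}(\zeta,J)$.
>
> (iii) Put $e^r_j=\mu^r_j(\tau)e_j$. For each safe $r$, create the correction $e^r-\mathrm{route}(e^r,J)$ with the frame of level $r$ at time $\tau$, where $J$ is the set of coordinates reset during $(\tau,t]$.
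>
> (iv) Move to $x_t=y_t-\sum\xi$, summing over the resulting list.

**Figure 1.** The algorithm $\mathcal B$.

The tree has depth at most $\Lambda$. So a list has at most $\Lambda^2$ corrections, and each has been routed at most $\Lambda$ times.

**Lemma 3.7.** *Every call to route is valid. Each correction of level $r$ vanishes on all coordinates reset since the time of its frame, and satisfies*
$$|\xi_j|\le4w_ju_j/\Lambda^3,\qquad\|\xi\|=O(\Lambda\sqrt k\,r),\qquad|A\xi|\le2\Lambda\sqrt\delta.$$
*A repair at time $t$ changes $\xi$ by at most $\sqrt k\,\Delta_t$ in $\ell_1$.*

**Proof.** A coordinate that joins $J$ during $(\tau,t]$ had not been reset between the time of the frame and $\tau$, so $w_j\le s_j(\tau)$. These coordinates therefore have total weight at most $V(\tau,t)\le\Delta_t\le r/\Lambda^3$. Over at most $\Lambda$ edges, $w(J)$ stays below $r/2$. The claim about the support follows from (b) and the construction.

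At creation, the vector $z$ of Fact 3.6 is block $r$ of $Se$, so $|z|\le\Delta_t\le r/\Lambda^3$. Also $|e^r_j|\le w_ju_j/\Lambda^3$, because $u_j=1$ whenever $\mu^r_j>0$. Thus $|\xi_j|\le3w_ju_j/\Lambda^3$, and (d) gives $\|\xi\|=O(\Lambda\sqrt k\,r)$.

Suppose $|\xi_j|\le\beta w_ju_j$ for all $j$ before a repair. Then $\|\zeta\|\le\beta\Delta_t$ and $|z|\le\beta\Delta_t$. By Fact 3.6, the repair multiplies $\beta$ by at most $1+2/\Lambda^3$, so $\beta$ never exceeds $4/\Lambda^3$. The repair changes $\xi$ by at most $\beta(1+4\sqrt k)\Delta_t\le\sqrt k\,\Delta_t\le\sqrt k\,r$, which preserves the bound on $\|\xi\|$ over $\Lambda$ repairs.

Every call has $|z|\le r$, and so contributes at most $2\sqrt\delta$ to $|A\xi|$. ◀

We now bound the movement of $\mathcal B$. The vector $x_t-x_\tau$ is the sum of the following terms:

- $e'$, of norm at most $\Delta_t$;
- $e-\sum_re^r$, of norm at most $3k\eta\le3\Delta_t$, by Lemma 3.4 for level $\eta$;
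- $e^r$ for each unsafe $r$, of norm $\tilde O(\sqrt k\,\Delta_t)$ by (d);
- $\mathrm{route}(e^r,J)$ for each safe $r$, of norm at most $4\sqrt k\,\Delta_t$;
- the changes from at most $\Lambda^2$ repairs and discards, each of norm $\tilde O(\sqrt k\,\Delta_t)$ by Lemma 3.7.

With (5), this gives
$$\mathbb E\sum_t\|x_t-x_{t-1}\|=\tilde O(\sqrt k).\tag{6}$$

Next we check centrality. If a correction in the list for time $t$ has $\xi_j\ne0$, then $j$ is still active and $w_j\le s_j(t)\le2\sigma_j(t)$. Hence $|x_{t,j}-y_{t,j}|\le8\sigma_j(t)/\Lambda\le\sigma_j(t)/2$. Since $y_t\in Z_t(1/2)$, Fact 2.1 and Lemma 3.7 give
$$|x_{t,j}-\mathbb E_tY_{t,j}|\le\sigma_j(t),\qquad|Ax_t-Ay_t|\le2\Lambda^3\sqrt\delta.\tag{7}$$

### 3.3 The Potential Function

Fix a *resolution* $\rho\in\mathcal R$. Let $U$ be uniform on $[0,\rho)^n$ and let $G$ be a standard Gaussian vector, independent of each other and of everything else. The *observation* of a random vector $Y$ through a sketch $S$ is the triple $(U,C,O)$, where
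$$C_j=\lfloor(Y_j+U_j)/\rho\rfloor,\qquad O=SY+\rho G.$$
Under a distribution $P$, the potential is
$$\Phi_\rho(P,Y,S)=\rho\,\big[H(C\mid U)+h(O\mid C,U)-h(\rho G)\big]=\rho\,I(Y;C,O\mid U).\tag{8}$$
Here $H$ is entropy, $h$ is differential entropy and $I$ is mutual information, all in nats. The potential is nonnegative, and it is zero for $Y_0$.

**Fact 3.8.** *For a fixed $c\in\mathbb R^n$, put $\hat Y_j=c_j+\rho\,(C_j-\lfloor(c_j+U_j)/\rho\rfloor)$. Given $Y$, the errors $\hat Y_j-Y_j$ are independent, have mean zero, are at most $\rho$ in absolute value, and have variance at most $\rho|Y_j-c_j|$.*

**Proof.** The difference of the two floors depends only on $U_j$. It is an unbiased rounding of $(Y_j-c_j)/\rho$ to one of the two nearest integers. ◀

**Lemma 3.9.** *For all $\tau<t$,*
$$\Phi_\rho(P_t,Y_t,S_t)-\Phi_\rho(P_t,Y_\tau,S_\tau)\le\tilde O\big(\mathbb E_t\|Y_t-Y_\tau\|+V(\tau,t)+B(\tau,t)+n\eta\big).$$

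**Proof.** We work under $P_t$, so both sketches are fixed. We change the observation in three steps and track the middle expression in (8). Primed frame quantities refer to time $t$, and unprimed ones to time $\tau$. Call a level *old* if it was not rebuilt during $(\tau,t]$. On an old level, $\mu'_j=0$ for reset coordinates, and Fact 3.3 gives
$$\sum_{j\text{ not reset}}\alpha_js_j(\ell'_j-\ell_j)\le V(\tau,t),\qquad\sum_j(\mu_j-\mu'_j)s_j(t)\le2V(\tau,t).\tag{9}$$

*Step 1: shifting $O$.* Suppose we add $W=\sum_i\chi_iv_i$ to $O$. Here the $v_i$ are at most $n\Lambda$ fixed vectors with $|v_i|\le1$, and $\chi$ is a random vector on the finite space with $\|\chi\|\le2n$. We claim that (8) grows by at most $\Lambda\mathbb E\|\chi\|+\eta$.

Let $O_\beta=O+\beta W$ for $\beta\in[0,1]$. Its density $p_\beta$ given $(C,U)$ is a finite mixture of Gaussians. So $\nabla\ln p_\beta(O_\beta)=-\hat G/\rho$, where $\hat G=\mathbb E[G\mid O_\beta,C,U]$. Differentiating $-\mathbb E\ln p_\beta(O_\beta)$ gives
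$$\rho\,\frac{d}{d\beta}h(O_\beta\mid C,U)=\mathbb E\langle\hat G,W\rangle\le\Lambda\mathbb E\|\chi\|+2n\sum_i\mathbb E\big(|\langle\hat G,v_i\rangle|-\Lambda\big)_+.$$
By Jensen's inequality, each term of the sum is at most $\mathbb E(|\langle G,v_i\rangle|-\Lambda)_+\le e^{-\Lambda^2/2}$. Since $2n^2\Lambda e^{-\Lambda^2/2}\le\eta$, the claim follows.

We use the claim twice. First we replace $S_\tau Y_\tau$ by $S_\tau Y_t$, with $\chi=Y_t-Y_\tau$. Then we replace $S_\tau$ by the matrix $\tilde S$ obtained by changing the columns of each old block to $\mu'_jb_j$. Up to a constant shift, which does not affect entropy, this adds the vectors $b_j$ with coefficients $(\mu'_j-\mu_j)(Y_{t,j}-c_j(t))$. By (3) and (9), the coefficients have expected $\ell_1$ norm $O(\Lambda V(\tau,t))$.

*Step 2: replacing $C$.* Let $C'$ be the cell of $Y_t$, and let $D=C'-C$. By the chain rule, replacing $C$ by $C'$ increases (8) by at most $\rho\sum_jH(D_j)$. Comparing with the distribution on $\mathbb Z$ proportional to $\eta^{|i|}$ gives $H(D_j)\le\Lambda\mathbb E|D_j|+3\eta$. Since $\rho\,\mathbb E|D_j|=\mathbb E|Y_{t,j}-Y_{\tau,j}|$, the increase is at most $\Lambda\mathbb E\|Y_t-Y_\tau\|+3n\eta$.

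*Step 3: replacing $\tilde S$ by $S_t$.* On an old level, $N'\preceq N$. The Gram matrix of its block therefore grows by a positive semidefinite matrix with diagonal entries $(\mu'_j)^2(|b'_j|^2-|b_j|^2)$. Such an entry is zero for a reset coordinate, and at most $\alpha_j(\ell'_j-\ell_j)$ otherwise. On any other level, the new Gram matrix has diagonal entries at most $\alpha'_j$. By (9) and Lemma 3.4, there is thus a matrix $F$, with columns $F_j$, such that
$$S_t^{\top}S_t\preceq\tilde S^{\top}\tilde S+F^{\top}F,\qquad\sum_j|F_j|^2s_j(t)\le\Lambda V(\tau,t)+8B(\tau,t).$$

The first relation says that $S_t$ is a contraction applied to the stack of $\tilde S$ and $F$. So $S_tY_t+\rho G$ can be simulated from $\tilde SY_t+\rho G_1$ and $FY_t+\rho G_2$, with independent noises, by applying the contraction and adding more noise. By data processing and conditional independence, (8) grows by at most
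$$\rho\,I(Y_t;FY_t+\rho G_2\mid C',U)\le\frac{\mathbb E|F(Y_t-\hat Y)|^2}{2\rho}\le5\sum_j|F_j|^2s_j(t).$$
Here $\hat Y$ is the estimator of Fact 3.8 with center $c(t)$. The first inequality bounds the information by the relative entropy to a Gaussian centered at $F\hat Y$. The second uses Fact 3.8 and (3). ◀

Now consider the observation of $Y_\tau$ through $S_\tau$. Let $K_\rho(\tau,t)$ be the relative entropy of its law under $P_t$ with respect to its law under $P_\tau$. The mean of this quantity is the information between $\mathcal F_t$ and the observation, so
$$\rho\,\mathbb E_\tau K_\rho(\tau,t)=\Phi_\rho(P_\tau,Y_\tau,S_\tau)-\mathbb E_\tau\Phi_\rho(P_t,Y_\tau,S_\tau).$$
Combine this with Lemma 3.9 and sum over consecutive multiples of $2^i$. The potentials telescope, and the remaining terms total $\tilde O(1)$ by Lemmas 3.2 and 3.4. Every tree edge is such a consecutive pair for some $i<\Lambda$. Hence
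$$\sum_t\sum_{\rho\in\mathcal R}\rho\,\mathbb EK_\rho(\mathrm{parent}(t),t)=\tilde O(1).\tag{10}$$

### 3.4 Constructing the Guide

We now prove Lemma 3.5. Let $\varepsilon=1/(2\Lambda)$. Starting from $y_0=0$, we choose $y_t\in Z_t(i\varepsilon)$ when $t$ has depth $i$. So fix $t$ with parent $\tau$, and suppose $y_\tau\in Z_\tau(\lambda)$ with $\lambda+\varepsilon\le1/2$. Take $c,s,\mu,S$ at time $\tau$, and put
$$\Gamma=\sum_\rho\rho K_\rho(\tau,t)+V(\tau,t)+\mathbb E_t\|Y_t-Y_\tau\|+n\eta.$$
By (10) and Lemma 3.2, the expectations of $\Gamma$ over all tree edges total $\tilde O(1)$.

**Lemma 3.10.** *Let $\theta=S^{\top}p+q$, with $|p|\le1$ and $q\in[-1,1]^n$. Then*
$$\langle\theta,y_\tau\rangle-\max_{y\in Z_t(\lambda+\varepsilon)}\langle\theta,y\rangle\le\tilde O(\Gamma)+O(\Lambda)\sum_jq_j^2s_j.\tag{11}$$

**Proof.** Write $\mathrm{err}$ for any quantity bounded by the right side of (11). Let $m$ be a median of $\langle\theta,Y_t\rangle$ under $P_t$, and let $X=\langle\theta,Y_\tau\rangle-m$. All entries of $\theta$ lie in $[-2,2]$, so $|X|\le4$. By Fact 2.1, the left side of (11) is at most
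$$\mathbb E_\tau\big[X+\lambda|X|\big]-\mathbb E_t\big[X+(\lambda+\varepsilon)|X|\big]+4\,\mathbb E_t\|Y_t-Y_\tau\|.$$

Let $(\mathbb E_1,\mathbb E_2)$ be the pair $(\mathbb E_\tau,\mathbb E_t)$ in either order. We will show that
$$\mathbb E_1X_+\le(1+\varepsilon/2)\,\mathbb E_2X_++\mathrm{err},\tag{12}$$
and the same argument applies to $-X$. This suffices, because $X+\lambda|X|=(1+\lambda)X_+-(1-\lambda)X_-$.

For each $\rho$, the observation of $Y_\tau$ determines the estimate $\hat X=\langle p,O\rangle+\langle q,\hat Y\rangle-m$, where $\hat Y$ has center $c$. Let $Q=\sum_jq_j^2|Y_{\tau,j}-c_j|$. Fact 3.8 and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\mathbb E\big[e^{\pm(\hat X-X)/\rho}\mid Y_\tau\big]\le e^{1/2+Q/\rho}.$$
So under either distribution, $|\hat X-X|\le\Lambda\rho+Q$ except with probability at most $\eta$.

Put $\gamma=\varepsilon/20$ and $R=\Lambda\rho/\gamma$, and let $\psi_R(x)=\min((x-R)_+,R)$. Squared Hellinger distance is symmetric and at most relative entropy. Hence any function $\psi$ of the observation with values in $[0,R]$ satisfies $\sqrt{\mathbb E_1\psi}\le\sqrt{\mathbb E_2\psi}+\sqrt{RK_\rho}$. It follows that
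$$\begin{aligned}\mathbb E_1\psi_R(X)&\le\mathbb E_1\psi_R(\hat X+\gamma R)+\mathbb E_1Q+\eta R\\&\le(1+\gamma)\,\mathbb E_2\psi_R(\hat X+\gamma R)+2RK_\rho/\gamma+\mathbb E_1Q+\eta R\\&\le(1+\gamma)\,\mathbb E_2\psi_R(X+2\gamma R)+2RK_\rho/\gamma+\mathbb E_1Q+2\mathbb E_2Q+3\eta R.\end{aligned}$$
The first and third inequalities use the bound on $|\hat X-X|$ and the fact that $\psi_R$ is nondecreasing and 1-Lipschitz. The second is the Hellinger bound.

Now sum over $\rho\in\mathcal R$. The intervals $[R,2R]$ tile an interval that starts at $\Lambda\eta/\gamma$ and extends beyond $4$, so $\sum\psi_R(X)=(X-\Lambda\eta/\gamma)_+$. Also $\psi_R(X+2\gamma R)=0$ unless $R<2X$, so $\sum\psi_R(X+2\gamma R)\le(1+8\gamma)X_+$. By (3),
$$\mathbb E_\tau Q\le10\sum_jq_j^2s_j,\qquad\mathbb E_tQ\le10\sum_jq_j^2s_j+10V(\tau,t)+\mathbb E_t\|Y_t-Y_\tau\|.$$
Since $(1+\gamma)(1+8\gamma)\le1+\varepsilon/2$, this proves (12). ◀

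Write the right side of (11) as $\Delta^0+C_1\Lambda\sum_jq_j^2s_j$, where $C_1$ is an absolute constant and $2\Gamma\le\Delta^0=\tilde O(\Gamma)$. The function
$$\langle S^{\top}p+q,\ y_\tau-y\rangle-C_1\Lambda\sum_jq_j^2s_j$$
is affine in $y$ and concave in $(p,q)$, and both domains are compact and convex. By the minimax theorem, a single $y_t\in Z_t(\lambda+\varepsilon)$ makes it at most $\Delta^0$ for all $(p,q)$. Thus $v=y_t-y_\tau$ satisfies
$$|Sv|\le\Delta^0,\qquad\sum_jq_j|v_j|\le\Delta^0+C_1\Lambda\sum_jq_j^2s_j\quad\text{for all }q\in[0,1]^n.\tag{13}$$

Let $L=\{j:|v_j|>s_j/\Lambda^3\}$. Take $q_j=\Lambda^{-5}$ on $L$ and $q_j=0$ elsewhere. The quadratic term in (13) is then at most half of the left side, so $\sum_{j\in L}|v_j|\le2\Lambda^5\Delta^0$.

Let $e'$ be the restriction of $v$ to the coordinates that are in $L$, inactive, or reset during $(\tau,t]$. Let $e=v-e'$. Then (b) holds, and $\|e'\|\le2\Lambda^5\Delta^0+2n\eta+V(\tau,t)$. The columns of $S$ have norm at most $1$, so $|Se|\le\Delta^0+\|e'\|$. Therefore (a) and (c) hold with $\Delta_t=4\Lambda^5\Delta^0$.

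Finally, (d) follows from (13) with $q=\mu^r/\sqrt k$, since $\sum_j(\mu^r_j)^2s_j\le8kr$. This proves Lemma 3.5. ◀

### 3.5 Discharging the Assumptions

The probability space is finite and the points $x_t,y_t$ are bounded. So they converge along some sequence $\delta\to0$. Neither $\sigma_j(t)$ nor $Z_t(1/2)$ depends on $\delta$. By (7) the limit points $x_t$ are central, and they satisfy (6). This proves Theorem 3.1.

The form (1) is preserved by replacing $f_t(x)$ with $f_t(Dx)/D$. So for every $D>0$ and every horizon $T'$, Theorem 2.2 gives an algorithm that pays $O(\sqrt k\log^{O(1)}(2nT'))\cdot D$ on sequences of at most $T'$ requests with $\mathrm{OPT}\le D$.

Let $\mathrm{OPT}_t$ be the optimum for the first $t$ requests. While $\mathrm{OPT}_t=0$, stay at the origin at no cost. Afterwards, follow the algorithm for $(D,T')$, simulated from time $0$, where $D$ is the least integer power of two with $D\ge\mathrm{OPT}_t$ and $T'$ is the least power of two with $T'\ge t$.

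Route each change of algorithm through the origin. Each algorithm then accounts for at most twice its own cost up to the last time it is followed. There are $O(\log 2T)$ values of $T'$, and the values of $D$ sum to at most $4\,\mathrm{OPT}$. This proves Theorem 1.1. ◀

## 4 Lower Bounds

We first recall why the factor $\sqrt k$ is needed, and then prove Theorem 1.2. Averaging a randomized algorithm does not increase its expected cost [4], so we may assume that the algorithm is deterministic.

### 4.1 Lower Bound in Terms of the Rank

This construction is from [9]. Losing a constant factor, assume that $k\le\min(n,T)$ is a power of two. Let $A$ select the first $k$ coordinates, and ignore the others. Let $h_1,\dots,h_k$ be the rows of a Hadamard matrix. Request $t$ imposes $\langle h_t,x\rangle=\beta_t$, where $\beta_t=\pm1$ is chosen so that $\beta_t\langle h_t,x_{t-1}\rangle\le0$.

The algorithm moves at least $1$ in each step. The point $\sum_t\beta_th_t/k$ satisfies all the requests and has $\ell_1$ norm at most $\sqrt k$. The ratio is therefore at least $\sqrt k$.

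Each request involves only one linear form. So if $A$ could change with time, a single row would force a ratio of $\Omega(\sqrt n)$. The same bound holds for one fixed row if local terms may involve pairs of variables $(x_j,z_j)$. Request $t$ then imposes $z_j=\epsilon h_{t,j}x_j$ for all $j$ and $\sum_jz_j=\epsilon\beta_t$, for a tiny $\epsilon>0$.

### 4.2 Lower Bound for Three Rows

We use a recursion in which the adversary repeatedly charges one of two random branches, and the offline solution occupies the branch that is charged less often. Recursions of this kind appear in [7, 11]. The point here is that three fixed rows can enforce the relations between all the tiers of the recursion.

**Proof of Theorem 1.2.** The variables are $x_{i,a,b}$, for tiers $i=1,\dots,d$ and distinct $a,b\in\{1,2,3\}$. Write
$$\mathrm{out}_{i,a}=\sum_bx_{i,a,b},\qquad\mathrm{in}_{i,b}=\sum_ax_{i,a,b},\qquad\mathrm{in}_{d+1,b}=1.$$
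Let $q_i=36/(36+i)$, $u_i=\lceil8/q_{i-1}\rceil$ and $m_i=2u_i^2$. For a small $\epsilon>0$, define
$$l_{i,a}=\mathrm{out}_{i,a}-\frac2{m_i}\,\mathrm{in}_{i+1,a},\qquad L_a=\sum_{i=1}^d\epsilon^i\,l_{i,a}.$$
The rows of $A$ are the linear parts of $L_1,L_2,L_3$.

The request $\mathrm{Check}(i,a)$ imposes the following constraints:

- $x\in[0,1]^n$;
- all variables of tiers below $i$ are zero, and $x_{i,a',b}=0$ whenever $a'\ne a$;
- $L_a(x)\ge-4\epsilon^{i+1}$.

The first two conditions give $l_{i',a}=0$ for $i'<i$, and hence $|L_a-\epsilon^il_{i,a}|\le4\epsilon^{i+1}$. Given these conditions, the third one follows from $l_{i,a}\ge0$, and it implies $l_{i,a}\ge-8\epsilon$.

The game $\mathcal G(0,a)$ is the single request that equals $\mathrm{in}_{1,a}(x)$ on $[0,1]^n$ and is infinite elsewhere. For $i\ge1$, the game $\mathcal G(i,a)$ has $m_i$ rounds. Each round issues $\mathrm{Check}(i,a)$, then draws $b\ne a$ uniformly at random and plays $\mathcal G(i-1,b)$. The instance is $\mathcal G(d,1)$. Since $m_i=O(i^2)$, its length is $(d+1)^{O(d)}$.

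*Online cost.* Suppose the algorithm starts $\mathcal G(i,a)$ at $x$. Let $X$ be its hit cost plus its movement in tiers up to $i$ during the game. Let $Z$ be its movement in tier $i+1$, with $Z=0$ if $i=d$. We claim that
$$\mathbb E[X+Z]\ge\mathrm{in}_{i+1,a}(x)-o(1),$$
where $o(1)$ refers to $\epsilon\to0$ with $d$ fixed. For $i=0$ this is the triangle inequality.

For $i\ge1$, let $x'$ be the position just after a check. Averaging over $b$,
$$\mathbb E_b\,\mathrm{in}_{i,b}(x')=\tfrac12\,\mathrm{out}_{i,a}(x')\ge\frac{\mathrm{in}_{i+1,a}(x)-Z}{m_i}-4\epsilon.$$
By induction, the next subgame contributes at least $\mathrm{in}_{i,b}(x')-o(1)$ to $X$ in conditional expectation. Summing over the $m_i$ rounds proves the claim. So the expected online cost of $\mathcal G(d,1)$ is at least $1-o(1)$.

*Offline cost.* Suppose the tiers above $i$ are held fixed in $[0,1]$, with $\mathrm{in}_{i+1,a}=\nu\le1$. We claim that $\mathcal G(i,a)$ can be served offline at expected cost at most $q_i\nu$, with the tiers up to $i$ starting and ending at zero. For $i=0$ the cost is $\nu$.

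For $i\ge1$, let $b$ be a branch that is drawn least often. Set $x_{i,a,b}=2\nu/m_i$ for the duration of the game, and serve the subgames recursively. This satisfies all checks of tier $i$, and subgames on the other branch cost nothing. A sum of $m_i$ random signs has expected absolute value at least $\sqrt{m_i/2}=u_i$. So $b$ is drawn at most $u_i^2-u_i/2$ times in expectation. Writing $q=q_{i-1}$, the expected cost is at most $\nu$ times
$$\frac2{u_i^2}+\Big(1-\frac1{2u_i}\Big)q\ \le\ \Big(1-\frac1{4u_i}\Big)q\ \le\ \Big(1-\frac q{36}\Big)q\ \le\ q_i.$$
The first two inequalities use $8/q\le u_i\le9/q$, and the last uses $q_i=q/(1+q/36)$.

The ratio of the expected costs is at least $(1-o(1))(1+d/36)$, which exceeds $d/36$ for small $\epsilon$. ◀

We conjecture that a ratio of $\sqrt k\cdot\mathrm{polylog}(nT)$ can be achieved in polynomial time for explicitly given piecewise linear requests. Our horizon lower bound uses three rows and coefficients of very different sizes. It remains open whether a ratio polylogarithmic in $n$ and independent of $T$ is possible with two rows, or with a constant number of rows of small integers.

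## References

1. A. Antoniadis and K. Schewior. A tight lower bound for online convex optimization with switching costs. In *WAOA*, 2017.
2. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In *SODA*, 2020.
3. N. Bansal and C. Coester. Online metric allocation. arXiv:2111.15169, 2021.
4. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX/RANDOM*, pages 96–109, 2015.
5. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4), 1980.
6. S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *FOCS*, 2023.
7. S. Bubeck, C. Coester, and Y. Rabani. The randomized k-server conjecture is false! In *STOC*, 2023.
8. S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: √T regret in one dimension. In *COLT*, 2015.
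9. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.
10. N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. In *SODA*, 2014.
11. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
12. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.
13. J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 9(3):293–321, 1993.
14. G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25(5), 1997.
15. M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Trans. Netw.*, 21(5):1378–1391, 2013.
16. R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4(1), 1976.
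17. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.
18. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.
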